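# The Implicit Bias of Dropout at Every Rate and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear networks, the bias that dropout induces can be computed exactly. Mianjy, Arora and Vidal found the global optima for one hidden layer. They also showed that there are no spurious local minima or degenerate saddles when the weights are tied and the dropout rate is small. We remove both assumptions. We then determine all global optima for arbitrary depth, widths and dropout rates, where earlier results covered only optima of rank one. Dropout acts by sharing a fixed budget in each layer among the singular directions of the target, and the best sharing is found by a short sequence of convex programs. Finally, we classify the local minima of deep networks when the nonzero singular values of the target are distinct. With two or more hidden layers, there are spurious local minima of every positive rank below the least optimal rank.

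## 1 Introduction

An over-parametrized network can fit its data in many ways, and the training procedure decides among them. Dropout (Srivastava et al., 2014) influences this choice by switching off a random set of hidden units at each step. In linear networks, one can ask exactly which solutions it prefers and whether local search finds them.

Consider a network with $k\ge1$ hidden layers and weights $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $1\le j\le k+1$. Each unit of hidden layer $j$ is kept independently with probability $\theta_j\in(0,1)$. Let $B_j$ be the diagonal matrix of the resulting indicators divided by $\theta_j$, and put $\lambda_j=(1-\theta_j)/\theta_j$. For inputs with $\mathbb E[xx^\top]=I$ and labels $y=Mx$, dropout is stochastic gradient descent on

$$f(W)=\mathbb E\,\|M-W_{k+1}B_kW_k\cdots B_1W_1\|_F^2. \tag{1}$$

Any square-integrable data with $C=\mathbb E[xx^\top]\succ0$ give the same objective up to a constant: absorb $C^{1/2}$ into $W_1$ and take $M=\mathbb E[yx^\top]C^{-1/2}$. With one hidden layer of width $r$, write $U=W_2$ and $V=W_1^\top$, with columns $u_i$ and $v_i$. The objective becomes

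$$f(U,V)=\|M-UV^\top\|_F^2+\lambda\sum_{i=1}^r\|u_i\|^2\|v_i\|^2. \tag{2}$$

Mianjy, Arora and Vidal (2018) proved two main results about (2). First, the global optima soft-threshold the leading singular values $m_i$ of $M$, and are *equalized*, meaning that $\|u_i\|\|v_i\|$ does not depend on $i$ (their Theorems 3.4 and 3.6). Second, if the weights are tied ($U=V$) and

$$\lambda<\frac{r\,m_r}{\sum_{i\le r}(m_i-m_r)},$$

then local minima are global and saddles are strict (their Theorem 4.3). This condition is never met when $r>\operatorname{rank}M$, and they left open whether it is needed.

Mianjy and Arora (2019) studied $k\ge2$. They found the convex envelope of the induced regularizer, and they identified the global optima under a gap condition that forces rank one. They left open whether the induced regularizer equals its envelope.

Our contributions are the following.

1. For one hidden layer, tied or untied, every critical point is a global minimum or a strict saddle. There is no condition on $\lambda$, $r$ or $M$ (Theorem 2.1).
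2. At every depth, we find the induced regularizer and all networks that attain it (Theorem 3.2). For $k\ge2$, it equals its convex envelope only on maps of rank at most one.
3. At every depth, we find all global optima, with no gap condition (Theorems 3.4 and 3.5).
4. At every depth, all local minima are equalized. For $k\ge2$, we classify them when the nonzero $m_i$ are distinct, and show that the first result fails (Theorems 4.1 and 4.2, Corollary 4.3).

Section 2 treats one hidden layer, and Section 3 the global optima of deep networks. Section 4 describes the deep landscape. Section 5 gives an algorithm and compares our results with the closest work. Proofs are in the appendix.

### 1.1 Notation

We write $W_{j:l}=W_j\cdots W_l$ and call $P=W_{k+1:1}$ the *network map*. The singular values of $M$ are $m_1\ge m_2\ge\cdots$, padded with zeros. Except in Section 2 we assume $M\ne0$. Put $d_{\min}=\min_{0\le j\le k+1}d_j$ and $n=\min\{d_{\min},\operatorname{rank}M\}$.

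The matrix $\operatorname{Diag}X$ is the diagonal part of $X$, and $\operatorname{diag}_i(a_i)$ is the diagonal matrix with entries $a_i$. We use $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{S_p}$ for the Schatten $p$-quasi-norm. Inequalities between vectors are coordinatewise.

A critical point is *second-order critical* if its Hessian is positive semidefinite, and is a *strict saddle* otherwise. A local minimum is *spurious* if it is not global. A *rescaling* replaces $(W_j,W_{j+1})$ by $(DW_j,W_{j+1}D^{-1})$, with $D$ positive diagonal, in any number of hidden layers. Rescalings are invertible linear maps that preserve $f$ and $P$, so they preserve all of these notions.

## 2 Single hidden-layer linear networks

We begin with one hidden layer, since the deep analysis applies this case to each layer in turn.

**Theorem 2.1.** For every $M$, $r$ and $\lambda>0$, every second-order critical point of (2) is a global minimum. For square $M$, the same holds for the tied objective $U\mapsto f(U,U)$.

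A rotation argument of Mianjy et al. (2018) shows that such a point is equalized. We then perturb it along a singular direction of $M$ that it does not use. The resulting curvature bound certifies global optimality. Certificates of this type are standard for rank-deficient factorizations (Burer and Monteiro, 2005; Haeffele and Vidal, 2015).

Senen-Cerda and Sanders (2020) proved convergence rates for the gradient flow of (2) started near a minimizer. Theorem 2.1 gives a global statement, though without a rate.

**Corollary 2.2.** From Lebesgue-almost every initial point, the gradient flow of either objective in Theorem 2.1 converges to a global minimum.

## 3 Deep linear networks

Expanding the square in (1) gives

$$f(W)=\|M\|_F^2-2\langle M,P\rangle+T(W),\qquad T(W)=\mathbb E\|W_{k+1}B_k\cdots B_1W_1\|_F^2. \tag{3}$$

The second moments of the forward and backward signals are given by $X_1=W_1W_1^\top$, $Y_k=W_{k+1}^\top W_{k+1}$ and, for $1\le j\le k$,

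$$X_{j+1}=W_{j+1}(X_j+\lambda_j\operatorname{Diag}X_j)W_{j+1}^\top,\qquad Y_{j-1}=W_j^\top(Y_j+\lambda_j\operatorname{Diag}Y_j)W_j. \tag{4}$$

By independence, $T=\operatorname{tr}X_{k+1}=\operatorname{tr}Y_0=\langle Y_j,X_j+\lambda_j\operatorname{Diag}X_j\rangle$ for each hidden layer $j$.

Suppose the network is rescaled so that $\operatorname{Diag}X_j=I/\lambda_j$ in every hidden layer. With $X_0=0$, the forward recursion becomes

$$X_j=W_j(X_{j-1}+I)W_j^\top,\qquad 1\le j\le k+1. \tag{5}$$

Dropout then acts like additive noise of unit variance, on a signal of total power $\operatorname{tr}X_j=d_j/\lambda_j$. We therefore define the *budget* $N\in\mathbb R^k$ and the *gain* $G:[0,\infty)^k\to[0,1)$ by

$$N_j=\frac{d_j}{\lambda_j},\qquad G(a)=\prod_{j=1}^k\frac{a_j}{1+a_j}.$$

**Definition 3.1 (Allocation, spectral network).** An *allocation of rank $\rho$* is a tuple $z=(z_1,\dots,z_\rho)$ of blocks $z_i\in(0,\infty)^k$ with $\sum_iz_i=N$. These form a convex set $\mathcal A_\rho$. An allocation is *ordered* if $z_1\ge\dots\ge z_\rho$.

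Let $\rho\le d_{\min}$, $z\in\mathcal A_\rho$ and $\sigma\in(0,\infty)^\rho$. Put $z_{i0}=0$ and $z_{i,k+1}=\sigma_i^2/G(z_i)$. A *spectral network* with data $(z,\sigma)$ is any rescaling of

$$W_j=Q_j\operatorname{diag}_i\!\left(\sqrt{\frac{z_{ij}}{1+z_{i,j-1}}}\right)Q_{j-1}^\top,\qquad 1\le j\le k+1. \tag{6}$$

Here each $Q_j\in\mathbb R^{d_j\times\rho}$ has orthonormal columns, and $Q_j\operatorname{diag}_i(z_{ij})Q_j^\top$ has constant diagonal for $1\le j\le k$.

Such matrices $Q_j$ always exist (Lemma A.1). For the network (6), induction in (4) gives $X_j=Q_j\operatorname{diag}_i(z_{ij})Q_j^\top$, with $\operatorname{Diag}X_j=I/\lambda_j$ in the hidden layers. Hence every spectral network satisfies

$$P=Q_{k+1}\operatorname{diag}_i(\sigma_i)Q_0^\top,\qquad T=\sum_{i=1}^\rho\frac{\sigma_i^2}{G(z_i)}. \tag{7}$$

The *induced regularizer* $\Theta(P)$ is the infimum of $f(W)-\|M-P\|_F^2=T(W)-\|P\|_F^2$ over networks with map $P$.

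**Theorem 3.2.** Let $P$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_\rho$, where $1\le\rho\le d_{\min}$. Then

$$\Theta(P)=\min_{z\in\mathcal A_\rho}\ \sum_{i=1}^\rho\sigma_i^2\left[\prod_{j=1}^k\Big(1+\frac1{z_{ij}}\Big)-1\right]. \tag{8}$$

This program is strictly convex and has a unique solution $z$. A network with map $P$ attains $\Theta(P)$ if and only if it is a spectral network with data $(z,\sigma)$.

Mianjy and Arora (2019) showed that the convex envelope of $\Theta$ is $\nu\|P\|_*^2$, where $\nu=\prod_j(1+1/N_j)-1$. The next result answers their question.

**Corollary 3.3.** For every $P$ of rank at most $d_{\min}$,

$$\Theta(P)\ \ge\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}\frac{\|P\|^2_{S_{2/(|S|+1)}}}{\prod_{j\in S}N_j}.$$

For $k\ge2$, we have $\Theta(P)=\nu\|P\|_*^2$ if and only if $\operatorname{rank}P\le1$.

We now optimize over $P$. For $z\in\mathcal A_\rho$ with $\rho\le n$, a *fitted network with allocation $z$* is a spectral network such that:

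- $\sigma_i=m_iG(z_i)$ for each $i$;
- the columns of $Q_{k+1}$ and $Q_0$ are the first $\rho$ left and right singular vectors in some SVD of $M$.

By (3) and (7), a fitted network has value

$$f=\|M\|_F^2-H(z),\qquad H(z):=\sum_im_i^2\,G(z_i). \tag{9}$$

Let $h_\rho$ be the maximum of $H$ on the closure of $\mathcal A_\rho$. Then $h_1\le\dots\le h_n$.

**Theorem 3.4.** For every depth, all widths and all dropout rates, $\min f=\|M\|_F^2-h_n$. The global minima are exactly the fitted networks whose allocation satisfies $H(z)=h_n$.

For $k\ge2$ the function $H$ is not concave, so Theorem 3.4 does not yet locate the optimum. However, $G$ is strictly concave on the convex set

$$\mathcal K=\Big\{a\in(0,\infty)^k:\ \sum_{j=1}^k\frac1{1+2a_j}<1\Big\}$$

by Lemma A.2. The key step is that optimal allocations of rank at least two have all their blocks in $\mathcal K$. Otherwise, merging the smallest block into another would increase $H$. Let $\rho_*$ be the least $\rho$ with $h_\rho=h_n$.

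**Theorem 3.5.**

(a) Let $2\le\rho\le n$, and suppose $z\in\mathcal A_\rho$ has $H(z)=h_\rho$. Then $z$ is ordered and lies in $\mathcal K^\rho$. It is therefore the unique maximizer of the strictly concave function $H$ on $\mathcal A_\rho\cap\mathcal K^\rho$.

(b) We have $h_1<\dots<h_{\rho_*}$. For each $\rho\le\rho_*$, the value $h_\rho$ is attained in $\mathcal A_\rho$.

Thus $\rho_*$ is the least rank of an optimal map. An optimum of rank one has $z_1=N$ and $\sigma_1=m_1/(1+\nu)$, which is the solution of Mianjy and Arora (2019). When the budgets are equal, optima of higher rank are determined by one scalar equation.

**Corollary 3.6.** Suppose $N_1=\dots=N_k$. An optimal map of rank $\rho\ge2$ has singular values $\sigma_i=m_it_i^k$, where $t_1,\dots,t_\rho$ and $\tau>0$ are the unique solution of

$$m_i\,t_i^{(k-1)/2}(1-t_i)=\tau,\qquad \frac{k-1}{k+1}<t_i<1,\qquad \sum_{i=1}^\rho\frac{t_i}{1-t_i}=N_1.$$

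**Remark 3.7.** For $k=1$ this gives $\sigma_i=m_i-\tau$ with $\tau=\lambda\sum_{i\le\rho}m_i/(r+\lambda\rho)$, the formula of Mianjy et al. (2018). For $k\ge2$ it gives $\sigma_i>m_i\big(\frac{k-1}{k+1}\big)^k\ge m_i/9$. With equal budgets, a deep optimum of rank at least two therefore either discards a singular value or keeps more than a ninth of it.

## 4 Geometry of the optimization problem

Dropout is a local method, so we next ask which local minima exist and what they share with the global ones.

### 4.1 Implicit bias in local optima

Call a network *equalized* if, in each hidden layer $j$, the product $(X_j)_{aa}(Y_j)_{aa}$ is the same for all units $a$. For $k=1$ this is the definition of Mianjy et al. (2018). Mianjy and Arora (2019) use a stronger notion, which holds when the regularizer equals $\nu\|P\|_*^2$. By Corollary 3.3, no deep network of rank above one satisfies it.

**Theorem 4.1.** For every $k\ge1$, every second-order critical point of $f$ is equalized. If its map is nonzero, it is a fitted network, and its allocation is an ordered critical point of $H$ on $\mathcal A_\rho$ for some $\rho\le n$.

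### 4.2 Landscape properties

The set $\mathcal A_1$ is a single point, which counts as a local maximum of $H$.

**Theorem 4.2.** Let $k\ge2$.

(a) Every local minimum of $f$ has a nonzero map, and so has the form given in Theorem 4.1.

(b) Let $\rho\le n$, and let $z$ be an ordered local maximum of $H$ on $\mathcal A_\rho$. Then every fitted network with allocation $z$ is a local minimum of $f$.

(c) If the nonzero singular values of $M$ are distinct, $f$ has no other local minima.

**Corollary 4.3.** Let $k\ge2$. For each $1\le\rho<\rho_*$, there is a spurious local minimum whose map has rank $\rho$. Moreover, $\rho_*=n$ whenever

$$\sum_{j=1}^k\frac{\lambda_j}{d_j}\le\frac{m_n^2}{n\sum_{i\le n}m_i^2}.$$

Without dropout, deep linear networks have no spurious local minima (Kawaguchi, 2016). If $n\ge2$, all sufficiently small positive dropout rates create them. For $k\ge2$ the origin is also a saddle with zero Hessian. Neither half of Theorem 2.1 therefore extends to a second hidden layer.

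**Example 4.4.** Take $k=2$, all dimensions equal to $2$, $\theta_1=\theta_2=1/2$ and $M=I$. Then $N=(2,2)$, $h_1=4/9$ and $h_2=1/2$. The network $(I,I,I/4)$ is a global minimum, with value $3/2$. With $\mathbf 1=(1,1)^\top$, the network $(\mathbf 1e_1^\top,\ \mathbf 1\mathbf 1^\top,\ e_1\mathbf 1^\top/9)$ is a local minimum, with value $14/9$.

## 5 Deep matrix factorization with dropout

When $M$ is given, Theorems 3.4 and 3.5 yield a global solver. It uses one SVD and at most $n-1$ convex programs, each in at most $nk$ variables.

**Algorithm 1** (for $k\ge2$).

1. Compute an SVD of $M$, and let $z$ be the allocation of rank one.
2. For $\rho=2,\dots,n$, maximize the concave function $H$ on the compact convex set $\mathcal A_\rho\cap\overline{\mathcal K}^{\rho}$. Leave the loop if this set is empty or the maximum is at most $H(z)$. Otherwise replace $z$ by a maximizer.
3. Obtain $Q_1,\dots,Q_k$ from the equalization algorithm of Mianjy et al. (2018), and return the fitted network with allocation $z$.

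For $\rho\le\rho_*$ the program has value $h_\rho$, and no later program has a larger value. The output is therefore a global optimum of rank $\rho_*$.

The link between dropout and the squared nuclear norm goes back to Cavazza et al. (2018), and Pal et al. (2020) extended it to structured dropout in one layer. The closest work on deep networks is Mianjy and Arora (2019). We go beyond it in three ways: (I) we find the regularizer itself, where they find its envelope; (II) we drop their condition $m_2\le\nu m_1/(1+\nu)$, which becomes more restrictive as the widths grow; (III) we describe the local minima. The exact solutions of Ziyin et al. (2022) and Chakravarty et al. (2026) allow noisy units together with weight penalties, but concern a scalar output.

Spurious minima of several ranks are known for weight decay (Wang and Jacot, 2023), and Chen, Jiang and Wang (2025) classify the critical points of deep matrix factorization with that penalty. There the problem separates over singular values. Under dropout, the singular values are coupled through the budgets.

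Recursion (5) also describes a chain of amplify-and-forward relays under power constraints. The optimality of diagonal designs for such chains is due to Lee and Petersen (1976) for one hop and to Rong and Hua (2009) for many. The lower bound in Theorem 3.2 is an instance of that principle, and we prove it directly. The nonconvex power allocation that remains is usually handled by search, approximation or alternating optimization (Sanguinetti et al., 2012). We know of no earlier form of Theorem 3.5.

## 6 Discussion

In a linear network, dropout gives hidden layer $j$ the budget $d_j/\lambda_j$. An optimal network divides this budget among the leading singular directions and spreads the load evenly over its units. With one hidden layer the gain is concave, and local search succeeds. With more layers, a small share of the budget brings a gain of only order $k$, so local search cannot profitably open a new direction.

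Three questions remain. We have not proved Theorem 4.2(c) for repeated singular values. Corollary 2.2 concerns gradient flow, and we have not analyzed the stochastic iteration. Finally, we do not know which rank training selects in a deep network from a random start.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.
- J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, R. Vidal. Dropout as a low-rank regularizer for matrix factorization. AISTATS, 2018.
- J. Chakravarty, D. Jain, I. Kourkoulou, A. Maloney. Landau theory of regularized neural networks: critical exponents and initialization. arXiv:2612.27377, 2026.
- H. Chen, Y. Li. On the continuity of Schur–Horn mapping. Preprint, 2024.
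- P. Chen, R. Jiang, P. Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344, 2025.
- B. Haeffele, R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. Preprint, 2015.
- K. Kawaguchi. Deep learning without poor local minima. NeurIPS, 2016.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- K.-H. Lee, D. Petersen. Optimal linear coding for vector channels. *IEEE Trans. Commun.*, 1976.
- P. Mianjy, R. Arora. On dropout and nuclear norm regularization. ICML, 2019. arXiv:1905.11887.
- P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. ICML, 2018. arXiv:1806.09777.
- A. Pal, C. Lane, R. Vidal, B. Haeffele. On the regularization properties of structured dropout. CVPR, 2020.
- Y. Rong, Y. Hua. Optimality of diagonalization of multi-hop MIMO relays. *IEEE Trans. Wireless Commun.*, 2009.
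- L. Sanguinetti, A. D'Amico, Y. Rong. A tutorial on the optimization of amplify-and-forward MIMO relay systems. *IEEE J. Sel. Areas Commun.*, 2012.
- A. Senen-Cerda, J. Sanders. Asymptotic convergence rate of Dropout on shallow linear neural networks. arXiv:2012.01978, 2020.
- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
- Z. Wang, A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. Preprint, 2023.
- L. Ziyin, B. Li, X. Meng. Exact solutions of a deep linear network. arXiv:2202.04777, 2022.

## A Auxiliary lemmas

We use two standard facts. First, at a second-order critical point, $f$ has nonnegative second derivative along every smooth curve through that point. Second, von Neumann's inequality states that $\langle M,P\rangle\le\sum_im_i\sigma_i(P)$. Equality holds only if $M$ and $P$ have a common SVD in which both sets of singular values are nonincreasing.

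**Lemma A.1** (Mianjy et al., 2018, Theorem 2.2; also a case of the Schur–Horn theorem). Every positive semidefinite matrix is orthogonally similar to a matrix with constant diagonal.

**Lemma A.2.** The set $\mathcal K$ is convex, and $b\ge a\in\mathcal K$ implies $b\in\mathcal K$. The function $G$ is strictly concave on $\mathcal K$, and $1/G$ is strictly convex on $(0,\infty)^k$.

*Proof.* The function $t\mapsto1/(1+2t)$ is convex and decreasing, which gives the claims about $\mathcal K$. Put $w_j=1/(a_j(1+a_j))$. Then $\partial_jG=Gw_j$ and $\partial_jw_j=-(1+2a_j)w_j^2$, so

$$\xi^\top\nabla^2G(a)\,\xi=G(a)\Big[\Big(\sum_jw_j\xi_j\Big)^2-\sum_j(1+2a_j)w_j^2\xi_j^2\Big].$$

By Cauchy–Schwarz, this is negative for $a\in\mathcal K$ and $\xi\ne0$. Finally, $\log(1/G)=\sum_j\log(1+1/a_j)$ is strictly convex, and hence so is $1/G$. ∎

The next lemma is a local form of Lemma A.1. It is close to the continuity theorem of Chen and Li (2024), and we include a proof.

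**Lemma A.3.** Let $X$ be symmetric, with $\operatorname{Diag}X=cI$ for some $c>0$, and with all nonzero eigenvalues simple. Let $X^{(t)}\to X$ be symmetric matrices with the same trace as $X$. Then there are orthogonal $O_t\to I$ such that $\operatorname{Diag}(O_tX^{(t)}O_t^\top)=cI$ for all large $t$.

*Proof.* Join indices $a\ne b$ when $X_{ab}\ne0$. Then $X$ is block diagonal over the connected components of this graph.

Let $C\ne C'$ be components. Each block has mean eigenvalue $c$. So there are unit eigenvectors $e,e'$ of $X$, supported on $C,C'$, with eigenvalues $\alpha\ge c\ge\alpha'$. Simplicity gives $\alpha>\alpha'$.

Conjugate $X^{(t)}$ by the rotation through angle $\phi$ in the plane of $e$ and $e'$. This moves some amount of trace from block $C$ to block $C'$, and leaves the other diagonal blocks unchanged. The amount is continuous in $\phi$, vanishes at $\phi=0$, and tends to $(\alpha-\alpha')\sin^2\phi$ as $t\to\infty$. By the intermediate value theorem, any nonnegative amount tending to zero can be moved with angles tending to zero. This holds for every ordered pair of components. After a bounded number of such moves, we may assume that each diagonal block $C$ of $X^{(t)}$ has trace $c|C|$.

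Within a block, consider the map sending a skew-symmetric $\Omega$ to the diagonal of $e^\Omega X_{CC}e^{-\Omega}$. The range of its derivative at $0$ is spanned by the vectors $X_{ab}(e_a-e_b)$. By connectivity, this is the space of all vectors with zero sum. The implicit function theorem now gives rotations within each block, tending to $I$, that make the diagonal of $X^{(t)}$ equal to $c$. ∎

## B Proofs of theorems in Section 2

*Proof of Theorem 2.1.* Let $(U,V)$ be second-order critical. Put $P=UV^\top$ and $E=M-P$. The first-order conditions are

$$Ev_i=\lambda\|v_i\|^2u_i,\qquad E^\top u_i=\lambda\|u_i\|^2v_i. \tag{10}$$

They imply $\langle E,P\rangle=\lambda\sum_i\|u_i\|^2\|v_i\|^2$. If $M=0$, this identity says that $f(U,V)=0$, and we are done. Assume $M\ne0$. Then $E\ne0$, since otherwise the identity would force every $u_iv_i^\top$ to vanish, giving $M=P=0$.

*Step 1: no column vanishes.* Suppose $u_i=0$, so that $Ev_i=0$. Let $(p,q)$ be a top singular pair of $E$. Replacing $(u_i,v_i)$ by $(t\alpha p,\,v_i+tq)$ changes $f$ by

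$$t^2\big(-2\alpha\,p^\top Eq+(1+\lambda)\alpha^2\|v_i\|^2\big)+O(t^3).$$

The coefficient is negative for small $\alpha>0$, a contradiction. The case $v_i=0$ is symmetric. We may therefore rescale so that $\|u_i\|^2=\|v_i\|^2=a_i>0$.

*Step 2: equalization.* By (10), $u_i$ and $v_i$ are eigenvectors of $EE^\top$ and $E^\top E$ with eigenvalue $\lambda^2a_i^2$. If $a_i\ne a_l$, then $u_i\perp u_l$ and $v_i\perp v_l$. Rotating columns $i$ and $l$ of both matrices through angle $t$ preserves $P$ and changes $f$ by

$$-2\lambda(a_i-a_l)^2\sin^2t\cos^2t.$$

This has negative second derivative at $0$, so all $a_i$ equal a common value $a$. With $\tau=\lambda a$, (10) reads $EV=\tau U$ and $E^\top U=\tau V$. Hence $\tau U^\top U=U^\top EV=\tau V^\top V$, and

$$U^\top U=V^\top V,\qquad \operatorname{Diag}(U^\top U)=aI,\qquad a>0. \tag{11}$$

*Step 3: the unused singular values.* Let $U^\top U=Z\Sigma Z^\top$ be a compact eigendecomposition. By (11), $U=L\Sigma^{1/2}Z^\top$ and $V=R\Sigma^{1/2}Z^\top$, where $L$ and $R$ have orthonormal columns. Then $P=L\Sigma R^\top$, $ER=\tau L$ and $E^\top L=\tau R$. Thus

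$$M=L(\Sigma+\tau I)R^\top+E',\qquad L^\top E'=0,\qquad E'R=0.$$

Let $s\ge0$ be the least eigenvalue of the $r\times r$ matrix $U^\top U$, with unit eigenvector $w$. Suppose $E'$ has a singular pair $(p,q)$ with singular value $\beta>0$. Then $p$ is orthogonal to every $u_i$, and $q$ to every $v_i$. The coefficient of $t^2$ in $f(U+tpw^\top,V+tqw^\top)$ is therefore

$$\|Uw\|^2+\|Vw\|^2-2\beta+2\lambda a=2(s-\beta+\tau).$$

So $\beta\le\tau+s$. If $\operatorname{rank}P=r$, it follows that $\Sigma+\tau I$ contains the $r$ largest singular values of $M$. If $\operatorname{rank}P<r$, then $s=0$, and all remaining singular values are at most $\tau$. In both cases,

$$\sum_{i\le r}(m_i-\tau)_+^2=\|P\|_F^2. \tag{12}$$

*Step 4: the certificate.* Let $(U',V')$ be arbitrary, with $P'=U'V'^\top$. We use the inequalities $\lambda b^2\ge2\tau b-\tau^2/\lambda$ and $\sum_i\|u_i'\|\|v_i'\|\ge\|P'\|_*$, and then von Neumann's inequality:

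$$f(U',V')\ \ge\ \|M-P'\|_F^2+2\tau\|P'\|_*-\frac{r\tau^2}\lambda\ \ge\ \|M\|_F^2-\sum_{i\le r}(m_i-\tau)_+^2-\frac{r\tau^2}\lambda.$$

At $(U,V)$ the first inequality is an equality, because $\|u_i\|\|v_i\|=\tau/\lambda$ and $\|P\|_*=\operatorname{tr}\Sigma=ra$. The second is an equality by (12) and the identity $\langle M,P\rangle=\|P\|_F^2+\tau\|P\|_*$. So $(U,V)$ is a global minimum.

*Tied weights.* Replacing $M$ by its symmetric part changes the objective by a constant, so assume $M$ is symmetric. The first-order condition is $Eu_i=\lambda\|u_i\|^2u_i$. Columns of different norms are therefore orthogonal, and the rotation in Step 2 gives $\|u_i\|^2=a\ge0$ for all $i$. Thus $EU=\tau U$ with $\tau=\lambda a$.

Let $p$ be a unit eigenvector of $E$ orthogonal to the range of $U$, with eigenvalue $\beta$. The direction $pw^\top$ gives $\beta\le\tau+s$, as in Step 3. So (12) holds with the eigenvalues of $M$, in decreasing order, in place of the $m_i$. Step 4 then applies with the eigenvalue form of von Neumann's inequality, since $P'=U'U'^\top$ is positive semidefinite. ∎

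*Proof of Corollary 2.2.* In the untied case, rescaling invariance implies that each $\|u_i\|^2-\|v_i\|^2$ is constant along the flow. Each $\|u_i\|\|v_i\|$ is bounded because $f$ does not increase. In the tied case $f$ is coercive. So every forward trajectory is bounded. By Łojasiewicz's theorem, a bounded gradient trajectory of a real-analytic function converges to a critical point.

The time-one map $g$ of the flow is smooth, and its Jacobian is invertible everywhere. At a critical point the Jacobian is $e^{-\nabla^2f}$. Theorem 2 of Lee et al. (2019) states that, for such a map, the initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus above one form a null set. Almost every trajectory therefore has a second-order critical limit, and Theorem 2.1 applies. ∎

## C Proofs of theorems in Section 3

*Proof of Theorem 3.2.* Put $J_\sigma(z)=\sum_i\sigma_i^2/G(z_i)$, which is the objective of (8) plus $\|P\|_F^2$. This function is strictly convex, is strictly decreasing in each coordinate, and tends to infinity at the relative boundary of $\mathcal A_\rho$. It therefore has a unique minimizer on $\mathcal A_\rho$. By (7), spectral networks with this allocation and map $P$ have $T=\min J_\sigma$. It remains to prove the lower bound and its equality case. Let $W$ be any network with map $P$.

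*Normalization.* Suppose a hidden unit has $(X_j)_{aa}=0$. Then row and column $a$ of $X_j$ vanish. Row $a$ of $W_{j:1}$ also vanishes, since $X_j\succeq W_{j:1}W_{j:1}^\top$. Setting the outgoing weights of this unit to zero therefore changes neither $P$ nor any $X_l$. Do this for all such units, and rescale every other hidden unit so that $(X_j)_{aa}=1/\lambda_j$.

Now (5) holds. Moreover, $\operatorname{tr}X_j\le N_j$ for $j\le k$, with equality only if no unit of layer $j$ has $(X_j)_{aa}=0$. Unrolling (5) gives

$$\operatorname{tr}X_j=\sum_{l=1}^j\|W_{j:l}\|_F^2,\qquad 1\le j\le k+1.$$

*Triangularization.* Take any compact SVD $P=L\operatorname{diag}_i(\sigma_i)Q_0^\top$. Define successive QR factorizations $W_jQ_{j-1}=Q_jR_j$, where each $R_j$ is $\rho\times\rho$ and upper triangular with positive diagonal. These exist because $PQ_0$ has full column rank. Since $PQ_0=Q_{k+1}R_{k+1}\cdots R_1$, uniqueness of the QR factorization gives $Q_{k+1}=L$ and $R_{k+1}\cdots R_1=\operatorname{diag}_i(\sigma_i)$. For $l\le j$,

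$$\|W_{j:l}\|_F^2\ \ge\ \|W_{j:l}Q_{l-1}\|_F^2=\|R_j\cdots R_l\|_F^2\ \ge\ \sum_i\prod_{b=l}^j(R_b)_{ii}^2. \tag{13}$$

Define $z_{i0}=0$ and $z_{ij}=(R_j)_{ii}^2(1+z_{i,j-1})$. Summing (13) over $l$ gives $\sum_iz_{ij}\le\operatorname{tr}X_j$. Also, with $z_i=(z_{i1},\dots,z_{ik})$,

$$\sigma_i^2=\prod_{j=1}^{k+1}\frac{z_{ij}}{1+z_{i,j-1}}=z_{i,k+1}\,G(z_i).$$

Hence $\sum_iz_i\le N$, and

$$T(W)=\operatorname{tr}X_{k+1}\ \ge\ J_\sigma(z)\ \ge\ \min_{\mathcal A_\rho}J_\sigma.$$

*Equality.* If $T(W)=\min J_\sigma$, then strict monotonicity gives $\sum_iz_i=N$, and $z$ is the minimizer. So $\operatorname{tr}X_j=N_j$ for $j\le k$, and the normalization was only a rescaling. Furthermore, every instance of (13) is an equality. The case $l=j$ shows that $R_j$ is diagonal and $W_j=Q_jR_jQ_{j-1}^\top$, which is (6). By (5), $Q_j\operatorname{diag}_i(z_{ij})Q_j^\top=X_j$, and this matrix has constant diagonal for $j\le k$. ∎

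*Proof of Corollary 3.3.* Expand the product in (8) over subsets $S$. For $|S|=s$, Hölder's inequality with $s+1$ equal exponents gives

$$\Big(\sum_i\sigma_i^{2/(s+1)}\Big)^{s+1}\le\Big(\sum_i\frac{\sigma_i^2}{\prod_{j\in S}z_{ij}}\Big)\prod_{j\in S}N_j.$$

Summing over $S$ proves the bound. If $\operatorname{rank}P\ge2$, then $\|P\|_{S_p}>\|P\|_*$ for $p<1$, so the bound exceeds $\nu\|P\|_*^2$ when $k\ge2$. For rank one, (8) gives $\Theta(P)=\nu\sigma_1^2$. Finally, $\Theta(0)=0$. ∎

*Proof of Theorem 3.4.* We first show that, for $\rho\le n$,

$$h_\rho\ \text{is attained in }\mathcal A_{\rho'}\text{ for some }\rho'\le\rho. \tag{14}$$

Take a maximizer on the closure of $\mathcal A_\rho$. Since $h_\rho>0$, some block is positive. A block with a zero coordinate has zero gain. It must then vanish entirely, since otherwise adding it to a positive block would increase $H$. Moving the zero blocks to the end does not decrease $H$, and this proves (14). By (9), some network has value $\|M\|_F^2-h_n$.

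If $P=0$, then $f\ge\|M\|_F^2$. Otherwise, let $z$ solve (8) for $P$. By (3), Theorem 3.2 and von Neumann's inequality,

$$f(W)\ \ge\ \|M\|_F^2-2\sum_im_i\sigma_i+J_\sigma(z)=\|M\|_F^2-H(z)+\sum_i\frac{(\sigma_i-m_iG(z_i))^2}{G(z_i)}. \tag{15}$$

Here $H(z)\le h_n$, because any block with $n<i\le d_{\min}$ has $m_i=0$. This determines $\min f$.

At a global minimum all these inequalities are equalities. So $H(z)=h_n$ and $\sigma_i=m_iG(z_i)$, which forces $\operatorname{rank}P\le n$. Also, $M$ and $P$ have a common ordered SVD. The equality argument for Theorem 3.2, applied with this SVD, shows that $W$ is fitted. The converse follows from (9). ∎

*Proof of Theorem 3.5.* (a) Put $p_i=m_i^2G(z_i)>0$. Since $z$ is a critical point of $H$ on $\mathcal A_\rho$, there are multipliers $\mu_j>0$ with

$$p_i=\mu_j\,z_{ij}(1+z_{ij})\qquad\text{for all }i,j. \tag{16}$$

In particular, $p_i\ge p_l$ implies $z_i\ge z_l$. Choose $l$ with $p_l$ least, and any $i\ne l$. Write $a=z_i$, $b=z_l$ and $c=p_l/p_i$. Then $a\ge b$, and $c=\frac{b_j(1+b_j)}{a_j(1+a_j)}$ for every $j$. Direct calculation gives $G(a+b)/G(a)=\prod_j(1+\delta_j)$, where

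$$\delta_j=\frac{b_j}{a_j(1+a_j+b_j)}=\frac c{1+b_j}\cdot\frac{1+a_j}{1+a_j+b_j}\ \ge\ \frac c{1+2b_j}.$$

The last step uses $a_j\ge b_j$. Replacing $(z_i,z_l)$ by $(a+b,0)$ cannot increase $H$, because $H(z)=h_\rho$. Therefore

$$c\ \ge\ \prod_j(1+\delta_j)-1\ \ge\ \sum_j\delta_j\ \ge\ c\sum_j\frac1{1+2b_j}.$$

For $k\ge2$ the middle inequality is strict, so $b\in\mathcal K$. For $k=1$ we have $\mathcal K=(0,\infty)$, and the same conclusion holds. Every block is at least $b$, so $z\in\mathcal K^\rho$. Uniqueness follows from Lemma A.2.

By (16), any two blocks are comparable. If $m_i>m_l$, then $z_i\ge z_l$, since otherwise exchanging the two blocks would increase $H$. If $m_i=m_l$, the exchange preserves $H$, and uniqueness gives $z_i=z_l$. So $z$ is ordered.

(b) There is nothing to prove if $\rho_*=1$, so assume $\rho_*\ge2$. By (14) and the minimality of $\rho_*$, some $z^*\in\mathcal A_{\rho_*}$ has $H(z^*)=h_n$. Its blocks lie in $\mathcal K$ by (a).

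We use induction on $\rho$. Let $2\le\rho\le\rho_*$, and let $z\in\mathcal A_{\rho-1}$ attain $h_{\rho-1}$. Its blocks also lie in $\mathcal K$. This follows from (a) if $\rho>2$, and from $N\ge z_1^*$ if $\rho=2$. Put $t=1/(\rho_*-\rho+1)$, and define $z'\in\mathcal A_\rho$ by

$$z_i'=(1-t)z_i+tz_i^*\quad(i<\rho),\qquad z_\rho'=t\sum_{i=\rho}^{\rho_*}z_i^*.$$

The function $G$ is concave on $\mathcal K$, and $m_\rho\ge m_i$ for $i\ge\rho$. Hence

$$h_\rho\ \ge\ H(z')\ \ge\ (1-t)h_{\rho-1}+t\,h_n\ >\ h_{\rho-1}.$$

By (14), $h_\rho$ is then attained in $\mathcal A_\rho$. ∎

*Proof of Corollary 3.6.* Permuting the $k$ coordinates preserves $H$ and $\mathcal A_\rho$. By the uniqueness in Theorem 3.5(a), $z_{ij}$ does not depend on $j$. Put $t_i=z_{ij}/(1+z_{ij})$. Then $z_i\in\mathcal K$ means $t_i>\frac{k-1}{k+1}$, and (16) reads $m_i^2t_i^{k-1}(1-t_i)^2=\mu_1=:\tau^2$.

The function $t^{k-1}(1-t)^2$ is strictly decreasing on $\big(\frac{k-1}{k+1},1\big)$. Each $t_i$ is therefore a strictly decreasing function of $\tau$, and the budget equation determines $\tau$. ∎

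## D Proofs of theorems in Section 4

*Proof of Theorem 4.1.* Let $W$ be second-order critical. Differentiating (3) along scalar multiples of $W_1$ gives

$$T(W)=\langle M,P\rangle. \tag{17}$$

If $P=0$, then $T=0$. Every product $(X_j)_{aa}(Y_j)_{aa}$ then vanishes, so $W$ is equalized. Assume now that $P\ne0$, so that $T\ge\|P\|_F^2>0$.

*Step 1: each layer solves a shallow problem.* Fix a hidden layer $j$, and write $X=X_j$ and $Y=Y_j$. We have $X\succeq W_{j:1}W_{j:1}^\top$ and $Y\succeq W_{k+1:j+1}^\top W_{k+1:j+1}$. Using pseudoinverses, we can therefore write $W_{j:1}=X^{1/2}F$ and $W_{k+1:j+1}=F'Y^{1/2}$, with the columns of $F$ in the range of $X$ and the rows of $F'$ in the range of $Y$.

Replace $(W_j,W_{j+1})$ by $(AW_j,W_{j+1}A')$, for arbitrary $d_j\times d_j$ matrices $A$ and $A'$. Put $U=Y^{1/2}A'$, $V=X^{1/2}A^\top$ and $\widetilde M=F'^\top MF^\top$. By (3) and (4), the objective becomes

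$$\text{const}+\|\widetilde M-UV^\top\|_F^2+\lambda_j\sum_a\|u_a\|^2\|v_a\|^2.$$

The linear map $(A,A')\mapsto(U,V)$ is onto the space of pairs whose columns lie in the ranges of $Y$ and $X$ respectively. So $(Y^{1/2},X^{1/2})$ is second-order critical for an instance of (2) on these two spaces. By (17), $\langle\widetilde M,Y^{1/2}X^{1/2}\rangle=T>0$, so $\widetilde M\ne0$.

By (11), there is a positive diagonal $D$ such that $D^{-1}YD^{-1}=DXD$, and this matrix has constant positive diagonal. Rescaling layer $j$ leaves $X_l$ and $Y_l$ unchanged for $l\ne j$. We rescale each layer by a suitable multiple of its matrix $D$, and obtain

$$\operatorname{Diag}X_j=I/\lambda_j,\qquad Y_j=\mu_jX_j,\qquad \mu_j>0\qquad(1\le j\le k). \tag{18}$$

Rescaling does not change the products $(X_j)_{aa}(Y_j)_{aa}$, so $W$ is equalized.

*Step 2: the layers are aligned.* Put $S_j=(X_j+I)^{1/2}$ for $0\le j\le k$. Define $Z_j=\sqrt{\mu_j}\,S_jW_jS_{j-1}$ for $1\le j\le k$, and $Z_{k+1}=W_{k+1}S_k$. By (4) and (18),

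$$Z_jZ_j^\top=\mu_jX_j(X_j+I)=S_jY_jS_j=Z_{j+1}^\top Z_{j+1}\qquad(1\le j\le k).$$

Also $Z_1^\top Z_1=Y_0$ and $Z_{k+1}Z_{k+1}^\top=X_{k+1}$. We now use the usual alignment of balanced factors (Arora et al., 2018). Take a compact SVD $Z_1=Q_1\operatorname{diag}_i(s_i)Q_0^\top$ with $s_1\ge\dots\ge s_\rho>0$, and set $Q_{j+1}=Z_{j+1}Q_j\operatorname{diag}_i(1/s_i)$. By induction, each $Q_j$ has orthonormal columns and $Z_j=Q_j\operatorname{diag}_i(s_i)Q_{j-1}^\top$.

Define $z_{ij}>0$ for $1\le j\le k$ by

$$\mu_j\,z_{ij}(1+z_{ij})=s_i^2. \tag{19}$$

Since $X_j\succeq0$, it follows that $X_j=Q_j\operatorname{diag}_i(z_{ij})Q_j^\top$. Taking traces shows that $z\in\mathcal A_\rho$, and $z$ is ordered. Solving for $W_j$ gives (6), with $z_{i,k+1}=s_i^2$. So $W$ is a spectral network. Its singular values $\sigma_i=s_i\sqrt{G(z_i)}$ are given by one strictly increasing function of $s_i$.

*Step 3: the network is fitted.* Stationarity under $W_{k+1}\to(I+\Delta)W_{k+1}$ gives $MP^\top=X_{k+1}$. Stationarity under $W_1\to W_1(I+\Delta)$ gives $M^\top P=Y_0$. Let $p_i$ and $q_i$ be the columns of $Q_{k+1}$ and $Q_0$. Then

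$$Mq_i=m_i'p_i,\qquad M^\top p_i=m_i'q_i,\qquad m_i':=\frac{s_i^2}{\sigma_i}=\frac{\sigma_i}{G(z_i)}.$$

Extend these triples to a compact SVD of $M$, and put $\sigma_l=0$ for the added indices.

Suppose that $\sigma_i>\sigma_l$ and $m_i'<m_l'$. Rotate the input plane $(q_i,q_l)$ and the output plane $(p_i,p_l)$ through the same angle $t$. This preserves $T$ and changes $f$ by

$$-2(\sigma_i-\sigma_l)(m_l'-m_i')\sin^2t,$$

which contradicts second-order criticality. If $\sigma_i=\sigma_l>0$, then $s_i=s_l$, and so $m_i'=m_l'$. It follows that $m_i'=m_i$ for $i\le\rho$, so $\rho\le n$ and $W$ is fitted.

Finally, $s_i^2=m_i^2G(z_i)$. Equation (19) therefore says that $\partial H/\partial z_{ij}=\mu_j$ for all $i$, so $z$ is a critical point of $H$ on $\mathcal A_\rho$. ∎

*Proof of Theorem 4.2.* (a) Suppose $W$ is a local minimum with $P=0$. By (17), $T=0$. Call a node *live* if it is an input or its diagonal entry in $X_j$ is positive. No output is live. By (4), every edge from a live node to a non-live node has weight zero. Let $j\le k$ be the last layer containing a live node. Every earlier layer also contains one.

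Choose an entry $M_{ab}\ne0$, and a path from input $b$ to output $a$ whose nodes in layers $0,\dots,j$ are live. Let $e$ be its edge from layer $j$ to layer $j+1$. Perturb the weights of the other $k$ edges of the path. None of these edges goes from a live node to a non-live node, so every input–output path still contains an edge of weight zero. Thus $T$ and $P$ remain zero.

All sufficiently small such perturbations are therefore local minima. At each of them $\nabla T=0$, because $T$ is nonnegative and vanishes there. So the derivative of $\langle M,P\rangle$ with respect to the weight of $e$ vanishes at each of them. But this derivative is a polynomial in the $k$ perturbed weights, in which their product has coefficient $M_{ab}\ne0$. It cannot vanish on an open set, which is a contradiction.

(b) Let $W$ be fitted with allocation $z$. Its singular values $\sigma_i=m_iG(z_i)$ are nonincreasing, because $z$ is ordered. At $z$ we have $\nabla J_\sigma=-\nabla H$. So $z$ is a critical point of the strictly convex function $J_\sigma$ on $\mathcal A_\rho$, and is its unique minimizer.

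Let $W^{(t)}\to W$. For large $t$, the map of $W^{(t)}$ has rank at least $\rho$. Let $\sigma^{(t)}$ be its singular values, and let $z^{(t)}$ solve (8) for it, padded with zero blocks to length $d_{\min}$. By Theorem 3.2,

$$\sum_{i\le\rho}\frac{(\sigma_i^{(t)})^2}{G(z_i^{(t)})}\le T(W^{(t)})\longrightarrow J_\sigma(z).$$

Consider any limit point of $z^{(t)}$. Its first $\rho$ blocks are positive, sum to at most $N$, and give $J_\sigma$ a value of at most $J_\sigma(z)$. By strict monotonicity and uniqueness, they equal $z$. Hence $z^{(t)}\to(z,0,\dots,0)$.

Put $\varepsilon_t=\sum_{i>\rho}z_i^{(t)}$, so that $\varepsilon_t\to0$. Form $\hat z^{(t)}\in\mathcal A_\rho$ by deleting the blocks with $i>\rho$ and adding $\varepsilon_t$ to the first block. Near $z_1$, all partial derivatives of $m_1^2G$ exceed some $c>0$. Also $G(a)\le\|a\|_1^k$ for every $a\ge0$. Since $k\ge2$, for large $t$ we get

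$$H(\hat z^{(t)})-H(z^{(t)})\ \ge\ c\|\varepsilon_t\|_1-d_{\min}m_1^2\|\varepsilon_t\|_1^k\ \ge\ 0.$$

Because $\hat z^{(t)}\to z$ and $z$ is a local maximum, $H(\hat z^{(t)})\le H(z)$ for large $t$. Now (15) gives

$$f(W^{(t)})\ \ge\ \|M\|_F^2-H(z^{(t)})\ \ge\ \|M\|_F^2-H(z)=f(W).$$

The sequence was arbitrary, so $W$ is a local minimum.

(c) Let $W$ be a local minimum. By (a) and Theorem 4.1, we may rescale it to a fitted network of the form (6), with an ordered allocation $z$ satisfying (19). If $s_i=s_l$, then $z_i=z_l$, and hence $m_i=m_l$. So the $s_i$ are distinct. By (19), the nonzero eigenvalues of each hidden-layer matrix $X_j$ are simple.

Let $z^{(t)}\to z$ in $\mathcal A_\rho$. For $1\le j\le k$, apply Lemma A.3 to the sequence $Q_j\operatorname{diag}_i(z_{ij}^{(t)})Q_j^\top\to X_j$, obtaining $O_j^{(t)}\to I$. Use $O_j^{(t)}Q_j$ in place of $Q_j$, and keep $Q_0$ and $Q_{k+1}$. This gives fitted networks $W^{(t)}\to W$ with allocations $z^{(t)}$. By (9) and local minimality, $H(z^{(t)})\le H(z)$ for large $t$. So $z$ is a local maximum of $H$. ∎

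*Proof of Corollary 4.3.* For $\rho<\rho_*$, Theorem 3.5 gives an ordered $z\in\mathcal A_\rho$ with $H(z)=h_\rho<h_n$. Its fitted networks are local minima by Theorem 4.2(b). They are not global by Theorem 3.4.

For the last claim we may assume $n\ge2$. The uniform allocation and the hypothesis give

$$h_n\ \ge\ G(N/n)\sum_{i\le n}m_i^2\ \ge\ \Big(1-n\sum_j\frac1{N_j}\Big)\sum_{i\le n}m_i^2\ \ge\ \sum_{i<n}m_i^2\ >\ h_{n-1},$$

where the last step uses $G<1$. Hence $\rho_*=n$. ∎
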